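# Query Complexity of Quantum Inference on Sparsely Observed Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Tresp proposed a quantum algorithm that infers missing facts of a low-rank knowledge graph in polylogarithmic time. Their guarantee requires each fact to be observed with probability $p\ge 0.22$. We determine the cost of inference at much lower rates. We consider $d\times d\times d$ binary tensors observed at rate $p\approx d^{\delta-2}$. The observations are stored in two partial-sum trees, sorted by subject and by object, whose entries have $o(\log d)$ significant digits. For $0<\delta<1/2$, in the worst case over constant ranks, predicting one random entry has quantum query exponent exactly $1-2\delta/3$ and classical query exponent exactly $1-\delta/2$. The lower bounds use no complexity assumption and hold for tensors with an exact tensor singular value decomposition. For $1/2<\delta<1$ the quantum exponent is at most $5/6-\delta/2$, so it jumps at $d^{3/2}$ observations. Our upper bounds count queries, not running time.

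## 1 Introduction

A knowledge graph lists facts of the form *(subject, predicate, object)*. With $d$ items of each kind, it is a tensor $\mathcal A\in\{0,1\}^{d\times d\times d}$. Usually only some facts have been observed, and the task is to infer others, for example to answer a query $(x,y,?)$ with a correct object.

Ma and Tresp [1] assume that $\mathcal A$ is close to a low-rank tensor SVD and that each fact is observed independently with probability $p$. They store the observations in a tree of partial sums and propose a quantum algorithm with runtime polylogarithmic in $d$. Their Theorem 1 places two conditions on $p$. One is $p\ge0.22$. The other, for dense tensors of constant rank, is only $p\gtrsim d^{-2}$. This gap raises three questions:

(1) Can inference remain polylogarithmic if only the second condition is kept? (2) If not, how many queries does it need, and how much do quantum queries help? (3) Does the threshold of $d^{3/2}$ observations, conjectured to limit efficient tensor completion, have a provable effect on the number of queries?

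The first part of this paper proves lower bounds, and the second gives algorithms. For dense tensors of constant rank and $p\approx d^{\delta-2}$, about $d^{1+\delta}$ facts are observed. In the finite-precision memory model of Section 2, we obtain the following exponents of $d$.

| Range | Queries | Lower bound | Upper bound |
|---|---|---|---|
| $0<\delta<1/2$ | quantum | $1-2\delta/3$ | $1-2\delta/3$ |
| $0<\delta<1/2$ | classical | $1-\delta/2$ | $1-\delta/2$ |
| $1/2<\delta<1$ | quantum | not treated | $5/6-\delta/2$ |

Each entry holds up to an arbitrarily small constant, on which the rank in the lower bounds depends. Thus for $\delta<1/2$ a single inference takes more than $d^{2/3}$ quantum queries, and the quantum advantage has exponent exactly $\delta/6$. These results limit extensions of [1]. They make no claim about its regime $p\ge0.22$.

### 1.1 Related Work

The tree memory was used for recommendation systems by Kerenidis and Prakash [2], whose algorithm was dequantized by Tang [3]. The lower bounds in [4, 5] concern matrix problems. Here $p\ll1/d$, so no matrix slice can be completed by itself. Low-rank tensors can be estimated from nearly linearly many entries [6], while the polynomial-time methods of [7, 8, 9] use about $d^{3/2}$.

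The closest lower bounds come from property testing. Bogdanov, Obata and Trevisan [10] proved a linear bound for bounded-degree systems of three-variable parity equations. Apers, Magniez, Sen and Szabó [11] extended it to quantum queries. Their argument needs every small set of equations to be linearly independent. Among $d^{1+\delta}$ equations with $\delta<1/2$, there is always a dependency of size $\tilde O(d^{1-2\delta})$ [12], so that argument stops at exponent $1-2\delta$. Kayal, Sen and Szabó [13] recently proved a $\tilde\Omega(d^{1/3})$ quantum bound for signed graphs, where the obstacle is finding one cycle. Our exponent exceeds both values throughout $0<\delta<1/2$, and our proof must handle algorithms that find polynomially many cycles.

We use Zhandry's recording method [14] and Belovs's idea of a transfer map between input distributions [16], also used with sparse inputs in [17]. The cost $n^{2/3}d^{1/3}$ of finding $n$ collisions of a random function is known [15], and Lemma A 5 adapts that argument. Our algorithms combine colliding walks [18, 19], quantum collision search [20] and the cut norm [22]. Walking through shared columns of a flattening, as in Theorem 3, comes from [8]. Projecting with Gram matrices of flattenings comes from [9].

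## 2 Tensor SVD and the Lower Bound

**Notation.** We fix $\delta\in(0,1)$, let $d$ be a large power of two, and let $p$ be the largest power of two not exceeding $d^{\delta-2}$. Put $\Lambda=\lceil\log^2d\rceil$. A quantity is *negligible* if it is $d^{-\omega(1)}$. The symbol $\tilde O$ hides powers of $\log d$. Hidden constants may depend on fixed parameters.

**Tensor SVD.** As in [1], a tensor has a *tensor SVD of rank $r$* if it equals $\sum_{i=1}^r\mu_i\,u_i\otimes v_i\otimes w_i$, where each of the families $(u_i)$, $(v_i)$, $(w_i)$ is orthonormal. It then has *multilinear rank* at most $r$, meaning that all three flattenings have rank at most $r$.

**Definition 1 (memory).** Each fact of $\mathcal A$ is observed independently with probability $p$. The memory consists of two complete binary trees. Their leaves are all triples, in lexicographic order of (subject, predicate, object) and of (object, predicate, subject). Each node stores the number of observed facts below it, rounded to the nearest number with a prescribed number of significant binary digits. This number of digits is positive and $o(\log d)$. A query reads one node, in superposition in the quantum case.

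Up to scaling, these counts are the sums of squares stored in [1]. We have added the second ordering and the rounding.

Rounding does not remove the state preparation used in [1]. With $\log_2\log_2d+O(1)$ digits, the usual rotations give each observed leaf below a node its intended amplitude up to a constant factor. The amplitude received can be computed from the tree. One more rotation and fixed-point amplification [23] then prepare the intended state to error $\epsilon$ with $O(\log d\,\log(1/\epsilon))$ queries.

**The hard tensors.** Let $k$ be a constant power of two and $h=2k^3$. Write the predicates as adjacent pairs $(y,+1),(y,-1)$ with $y\in[d/2]$. A *cell* is a triple $e=(x,y,z)\in[d]\times[d/2]\times[d]$. Divide each of the three index ranges into runs of $h$ consecutive indices, called *vertices*. Each cell has a set $V(e)$ of three vertices, one on each *side*.

Give each vertex $v$ a color $c(v)\in[k]$ and signs $a(v,\sigma)\in\{\pm1\}$ for $\sigma\in[k]^3$, all independent and uniform. Let $\sigma(e)$ be the triple of colors of $V(e)$. Take a Hadamard matrix of order $h$ with an all-ones column, and index $k^3$ of its other columns by $[k]^3$. Write $H(x,\sigma)$ for the entry in row $x\bmod h$ and column $\sigma$. With $\sigma=\sigma(e)$, define

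$$
b^*(e)=H(x,\sigma)H(y,\sigma)H(z,\sigma)\prod_{v\in V(e)}a(v,\sigma),
\qquad
\mathcal A_{x,(y,i),z}=\frac{1+i\,b^*(e)}2 .
$$

**Lemma 1.** *Every such tensor has a tensor SVD of rank at most $k^3+1$. Every subject–predicate pair has exactly $d/2$ correct objects.*

*Proof.* For $x$ in vertex $v$, put $u_\sigma(x)=\mathbf 1[c(v)=\sigma_1]\,a(v,\sigma)H(x,\sigma)$. Define $v_\sigma(y,i)$ and $w_\sigma(z)$ in the same way, with an extra factor $i$ in $v_\sigma$. Then

$$2\mathcal A=\mathbf 1\otimes\mathbf 1\otimes\mathbf 1+\sum_\sigma u_\sigma\otimes v_\sigma\otimes w_\sigma .$$

On each side, the factors are pairwise orthogonal within every vertex. Drop zero terms and normalize. The last claim follows from $w_\sigma\perp\mathbf 1$. ∎

**Theorem 1.** *Let $0<\delta<1/2$ and $0<\gamma\le1/2-\delta$. For a suitable $k=O(1/\gamma)$, draw $\mathcal A$ as above and store it as in Definition 1. Suppose an algorithm receives a subject and a predicate and makes at most*

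$$d^{\,1-2\delta/3-\gamma}\ \text{ quantum queries}\qquad\text{or}\qquad d^{\,1-\delta/2-\gamma}\ \text{ classical queries}.$$

*It then names an object of its choice and guesses whether the resulting triple is true. The guess is correct with probability at most $1/2+o(1)$, uniformly over the subject and predicate.*

This covers both predicting a given entry and answering $(x,y,?)$. Taking $\delta$ and $\gamma$ small also rules out a general quantum bound of $p^{-\alpha}\operatorname{polylog}d$ at constant rank, for every $\alpha<1/2$.

*Proof outline.* The full proof is in Appendices A.1–A.4. Each observed cell gives a parity equation in the signs $a$. We first replace all labels $b^*(e)$ by independent signs, so that the cells recorded by the algorithm are independent of the colors.

Regard the recorded cells as edges between subjects and objects. After $q$ quantum queries, with $q$ near the stated bound, they have about $q^{3/2}/d^{1/2}$ independent cycles at most. The classical bound is about $q^2/d$. We show that the hidden colors destroy all linear dependencies until the number of cycles approaches $d^{1-\delta}$. This gives the two exponents. Finally, an isometry that almost commutes with queries transfers the conclusion to the true labels. ∎

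## 3 Quantum Algorithms for Sparse Knowledge Graphs

### 3.1 Quantum Subroutines

We use two consequences of amplitude amplification [21]. If a procedure succeeds with probability at least $\rho$, its output conditioned on success can be sampled with $O(\rho^{-1/2})$ expected coherent uses. Also, a set of at most $m$ marked items among $N\le d$ can be listed with $\tilde O(\sqrt{Nm})$ tests and negligible error.

Our algorithms only check whether nodes are zero. This lets them list the observed facts below any node with $O(\log d)$ queries per fact.

### 3.2 Inference from Colliding Walks

The algorithms also apply to approximately low-rank tensors. Define

$$\varepsilon_r(\mathcal A)=d^{-3}\min\{\|\mathcal A-\mathcal C\|_F^2:\ \mathcal C\text{ has multilinear rank at most }r\}.$$

Error probabilities below are over a uniformly random triple, the observations and the algorithm. The guarantees are therefore informative for dense tensors.

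**Theorem 2.** *Fix $0<\delta<1$, $\gamma>0$ and $r$. For every binary $\mathcal A$ stored as in Definition 1, a uniformly random entry can be predicted with error probability at most $4\varepsilon_r(\mathcal A)+o(1)$, using $O(d^{1-2\delta/3+\gamma})$ quantum queries or $O(d^{1-\delta/2+\gamma})$ classical queries.*

**Algorithm 1.** Inference of the entry $(x,y,z)$, with a small constant $\eta>0$.

1. Let $Y$ be the dyadic interval of $\Theta(d^{1-\delta+\eta})$ predicates containing $y$.
2. Draw lists $X,Z$ of $n=|Y|\Lambda^2$ random subjects and objects. Overwrite a random position of each with $x$ and $z$, respectively.
3. Store $t$ random walks from $X$ along observed facts with predicates in $Y$.
4. Sample $\tilde O(n)$ walks from $Z$ that end where a stored walk ends.
5. Find a binary tensor $\mathcal B$ on $X\times Y\times Z$ that fits the statistics of the joined walks.
6. Round the requested entry of a best approximation of $\mathcal B$ of multilinear rank at most $r$.

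*Proof outline.* Steps 3 and 4 evaluate $\tilde O(t+n\sqrt{d/t})$ walks, which is $\tilde O(n^{2/3}d^{1/3})$ for the best $t$. The samples estimate $2^{O(n)}$ path averages simultaneously. These averages determine odd powers of certain matrices, and hence the matrices themselves. Details are in Appendices A.5 and A.6. Step 5 uses exhaustive search but no queries. ∎

Above $d^{3/2}$ observations, it is cheaper to walk between subjects that share a predicate–object pair.

**Theorem 3.** *Fix $1/2<\delta<1$, $\gamma>0$ and $r$. For large $d$ and every binary $\mathcal A$ stored as in Definition 1, a uniformly random entry can be predicted with error probability at most $16\varepsilon_r(\mathcal A)+\gamma$, using $O(d^{5/6-\delta/2+\gamma})$ quantum queries.* (Proof in Appendix A.7.)

For each $r$, take the infimum of the exponents $\alpha$ for which $O(d^\alpha)$ queries give error at most $1/3$ on all binary tensors with a tensor SVD of rank at most $r$. The *query exponent* is the supremum of these numbers over $r$.

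**Corollary 1.** *In the model of Definition 1, for $0<\delta<1/2$, the quantum query exponent is $1-2\delta/3$ and the classical one is $1-\delta/2$. The quantum exponent exceeds $2/3$ on this range and is below $7/12$ for $1/2<\delta<1$.*

## 4 Conclusion

For constant-rank knowledge graphs in finite-precision trees, we determined the quantum and classical query exponents between $d$ and $d^{3/2}$ observations. Inference is possible throughout this range, but it needs polynomially many queries and its quantum speedup is small.

Three questions remain open. Our lower bound does not cover trees with exact counts at large nodes. We do not know whether Theorem 3 is tight. We also have not determined the exponents at each individual rank, since the rank in Theorem 1 grows as $O(\gamma^{-3})$.

## A Appendix

In A.1–A.4 we set

$$\eta=\gamma/5,\qquad C=2/\eta,\qquad j_0=\lceil5/\eta\rceil,\qquad\kappa=\Lambda^3,\qquad\Phi_*=d^{1-\delta-5\eta/2},$$

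and let $k$ be the least power of two with $k\ge100C$.

### A.1 Region Queries

Each cell corresponds to exactly one true fact. Call the cell *present* if that fact is observed. The presence indicators $\omega_e$ are independent Bernoulli($p$) variables, independent of $c$ and $a$.

Let $\beta$ be the largest power of two not exceeding $d^{1-\delta-\eta}$, so $\beta\ge\sqrt d$. Divide $[d/2]$ into *blocks* of length $\beta$. A *region* $R$ consists of the cells with $y$ in a given block and with a given subject vertex, or a given object vertex. That vertex is its *center*. Thus $|R|=h\beta d$ and $p|R|=O(d^{-\eta})$. A *region query* returns the present cells of $R$ and their labels.

**Lemma A 1.** *Except with negligible probability over the observations, every memory query can be simulated by $O(d^{2\eta})$ region queries.*

*Proof.* A node with at least $2d^\eta/p$ leaves consists of whole cells. Its count is binomial, with a known mean that is a power of two and at least $d^\eta$. By Chernoff's inequality, all such counts have relative deviation at most $d^{-\eta/3}$, except with negligible probability. They then round to their means.

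Each aligned run of $2\beta d$ leaves lies in one region. A smaller node is therefore covered by $O(d^{2\eta})$ regions, from which its count can be computed reversibly. ∎

It suffices to treat $q=\lfloor d^{1-2\delta/3-2\eta}\rfloor$ quantum region queries, or $q=\lfloor d^{1-\delta/2-2\eta}\rfloor$ classical ones. The given subject and predicate determine a *target fiber* of cells $(x,y,\cdot)$.

### A.2 Dependencies Among Cells

The degree of a vertex in a set of cells is the number of those cells containing it. For a vertex set $W$, a *$W$-gadget* is a set of cells in which no vertex outside $W$ has degree one. A random set $D$ of cells is *spread* if $\Pr[S\subseteq D]\le(4p)^{|S|}$ for every $S$.

**Lemma A 2.** *A spread set $D$ satisfies (P1)–(P3) except with negligible probability, and (P4) with probability $1-o(1)$.*

* **(P1)** *Any $\Lambda$ cells of $D$ have at least $\Lambda$ vertices.*
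* **(P2)** *For every $W$ with $|W|\le d^{1-\delta-2\eta}$, the $W$-gadgets in $D$ of size at most $\Lambda$ together contain at most $C(|W|+\Lambda)$ cells.*
* **(P3)** *For every region $R$ and set $U$ of at most $j_0$ cells, at most $\kappa$ cells $e\in R$ have a witness. A witness is a set $K\subseteq D$ with $|K|\le5C\Lambda$ whose odd-degree vertices outside $V(U)$ are exactly $V(e)\setminus V(U)$.*
* **(P4)** *There is no nonempty $K\subseteq D$ with $|K|\le5C\Lambda$ whose set of odd-degree vertices is empty or equals $V(e)$ for a cell $e$ of the target fiber.*

*Proof.* All four are union bounds. A set of $\ell=O(\Lambda)$ cells has $\Lambda^{O(\ell)}$ possible incidence patterns, including the choices of indices within vertices.

(P1) The failure probability is at most $(pd\,\Lambda^{O(1)})^\Lambda$.

(P2) Suppose it fails for $W$. Add gadgets one at a time until their union first has $\ell>C(|W|+\Lambda)$ cells. Then $\ell\le(C+1)(|W|+\Lambda)$. At each addition, call a vertex *old* if it lies in $W$ or in an earlier gadget, and *new* otherwise. Split the added cells into *pieces*, their connected components through new vertices.

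Consider a piece with $m$ cells, $u$ new vertices and $s$ incidences with old vertices. Its new vertices have degree at least two in it, so $2u+s\le3m$. Connectivity gives $3m-s\ge m+u-1$, that is, $u+s\le2m+1$.

At most $4\ell$ vertices are involved in total, including $W$. Put $\lambda=\max(4\ell,\sqrt d)\le d$. Choose the new vertices of all pieces first and the old incidences afterwards. The piece then contributes at most

$$
d^u\lambda^s=(d/\lambda)^{2u+s}(\lambda^2/d)^{u+s}\le(d\lambda)^m\lambda^2/d\le4\ell\,(d\lambda)^m
$$

choices. Pieces have at most $\Lambda$ cells, so their sizes and patterns contribute $\Lambda^{O(\ell)}$. The description works for every ordering of the pieces, so a configuration with $j$ pieces is counted at least $j!$ times.

Now $\sum_j(4\ell)^j/j!\le\mathrm e^{4\ell}$ and $pd\lambda=O(d^{-2\eta})$. For given $|W|$ and $\ell$, the failure probability is therefore at most

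$$(3d)^{|W|}\big(pd\lambda\,\Lambda^{O(1)}\big)^\ell\le(3d)^{|W|}d^{-\eta\ell}\le d^{-2\Lambda}.$$

There are polynomially many pairs $(|W|,\ell)$.

(P3) Fix one of the $d^{O(1)}$ pairs $(R,U)$. Let $V_0$ consist of $V(U)$ and the center of $R$. In any set of cells, the number of odd vertices on each side has the parity of the number of cells. A component of a witness that avoids $V_0$ has no odd vertex on the center's side and at most one on each other side. It therefore has none, and we discard it.

Choose a witness for each $e$ that has one, and add these witnesses one at a time. Suppose one adds $m\ge1$ cells. At least one of their incidences is with $V_0$ or with an earlier vertex. All newly introduced vertices have degree at least two in these cells, except possibly the two noncentral vertices of $e$. One of those lies in the block of $R$. The number of choices of new vertices is thus at most

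$$d^{(3m-1)/2}\cdot\sqrt d\cdot\beta/\sqrt d .$$

Multiplying by $p^m$ gives at most $d^{-(1/2-\delta)(m-1)-\eta}\le d^{-\eta m}$.

If the union reaches $\Lambda$ cells, stop when this first happens, at size $\ell=O(\Lambda)$. This has probability at most $\sum_{\ell\ge\Lambda}(d^{-\eta}\Lambda^{O(1)})^\ell$, which is negligible. Otherwise, every cell with a witness has its vertices in $V_0$ or in the union. There are at most $h^3(\Lambda+j_0)^2\le\kappa$ such cells in $R$.

(P4) In either case, a set of $\ell$ cells has at most $d^{3\ell/2}$ choices of vertices. The failure probability is at most $\sum_{\ell\ge1}(pd^{3/2}\Lambda^{O(1)})^\ell=o(1)$. ∎

Given $c$, let $\partial e$ be the $\mathbb F_2$-indicator vector of $\{(v,\sigma(e)):v\in V(e)\}$. A set of cells is *independent* if these vectors are linearly independent. A *circuit* is a minimal dependent set. We write $e\in\operatorname{span}D$ if $\partial e$ lies in the span of the vectors of $D$. In a circuit, all degrees are even and $\sigma(e)$ is constant. We call a set with constant $\sigma(e)$ *monochromatic*.

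Let $G(D)$ be the multigraph with one edge for each cell of $D$, joining its subject vertex to its object vertex. Let $\Phi(D)$ be its cycle rank: edges minus vertices plus components.

**Lemma A 3.** *Fix $D$ satisfying (P1), (P2) and $\Phi(D)\le\Phi_*$. Except with negligible probability over $c$, for every set $U$ of at most $j_0+1$ cells, every circuit in $D\cup U$ has at most $5C\Lambda$ cells outside $U$.*

*Proof.* By a union bound we may fix $U$. By (P1), any given $\Lambda$ cells of $D$ are monochromatic with probability at most $k^{3-\Lambda}$. We construct sets $F_0\supseteq F_1\supseteq\cdots$ that do not depend on $c$, and show that each contains $K\setminus U$ for every circuit $K\subseteq D\cup U$.

Split the 2-core of $G(D\cup U)$ at its vertices of degree at least three. This gives at most $3\Phi(D\cup U)=O(\Phi_*)$ paths and cycles. A circuit has even degrees, so it is a union of some of them. Except with negligible probability, none containing $\Lambda$ cells of $D$ is monochromatic. Let $F_0$ consist of the cells of $D$ in those containing fewer than $\Lambda$ cells of $D$. Then $K\setminus U\subseteq F_0$ and $|F_0|=O(\Lambda\Phi_*)$.

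Given $F_i$, let $W_i$ consist of $V(U)$ and the vertices of degree above $6C$ in $F_i$. Let $F_{i+1}$ be the union of the $W_i$-gadgets in $F_i$ of size at most $\Lambda$. Since $|W_i|\le3(j_0+1)+|F_i|/(2C)$, property (P2) applies and gives

$$|F_{i+1}|\le|F_i|/2+2C\Lambda .$$

Hence $|F_i|\le5C\Lambda$ after $O(\log d)$ steps.

Join two cells of $F_i$ if they share a vertex outside $W_i$. This graph has degree at most $18C$, so it has at most $d^3(18\mathrm eC)^\Lambda$ connected sets of size $\Lambda$. As $k\ge100C$, none of them is monochromatic, except with negligible probability. If $K\setminus U\subseteq F_i$, each component of $K\setminus U$ in this graph is a monochromatic $W_i$-gadget. It thus has fewer than $\Lambda$ cells and lies in $F_{i+1}$. ∎

We need two properties of $D$ relative to $c$:

* $D$ is *tame* if $|R\cap\operatorname{span}(D\cup U)|\le\kappa$ for all regions $R$ and all sets $U$ of at most $j_0$ cells.
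* $D$ is *safe* if it is independent and its span misses the target fiber.

Subsets of tame sets are tame.

**Corollary A 1.** *Let $D$ be spread and probabilistically independent of $c$, with $\Phi(D)\le\Phi_*$ except with negligible probability. Then $D$ is tame except with negligible probability, and safe with probability $1-o(1)$.*

*Proof.* A cell $e\in\operatorname{span}(D\cup U)$ lies in $D\cup U$ or in a circuit $K\subseteq D\cup U\cup\{e\}$. In the first case, $\{e\}$ or $\emptyset$ is a witness. In the second, $K\setminus(U\cup\{e\})$ is a witness by Lemma A 3. So (P3) gives tameness. In the same way, a circuit in $D$ or a target cell in its span would contradict (P4). ∎

### A.3 The Record of a Quantum Algorithm

In the *null model*, replace the labels $b^*(e)$ by independent uniform signs $b(e)$. Each cell is absent, positive or negative. The functions of its status have the orthonormal basis

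$$1,\qquad\varphi_e=\frac{\omega_e-p}{\sqrt{p(1-p)}},\qquad\theta_e=\frac{\omega_e\,b(e)}{\sqrt p}.$$

A set used as a subscript denotes a product over that set. The functions $f_{D,T}=\varphi_{D\setminus T}\theta_T$, for $T\subseteq D$, form an orthonormal basis of the functions of the input.

Regard the state $\psi_t$ after $t$ queries as a vector-valued function of the input, with norm $\|\psi\|^2=\mathbb E|\psi|^2$. Let $P_D$ project onto the terms $f_{D,T}$ with the given $D$. The *record* of $\psi_t$ is the random set that equals $D$ with probability $\|P_D\psi_t\|^2$.

Input-independent gates commute with $P_D$. The query operator $O$ is block diagonal in the queried region, so we may bound operator norms with $R$ fixed. It is then multiplication by a unitary that depends only on the cells of $R$, and it changes $D$ only inside $R$.

We use the Schur test in the following form. A block matrix with blocks of norm at most $\alpha$, at most $n_1$ nonzero blocks per column and at most $n_2$ per row, has norm at most $\alpha\sqrt{n_1n_2}$.

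Call a family of pairs $(D,D')$ *$m$-restricted* if, in each pair, some $e\in D'\setminus D$ lies in a set of at most $m$ cells determined by $D$ and $D'\setminus\{e\}$. Put $\zeta=8\kappa p|R|=\tilde O(d^{-\eta})$.

**Lemma A 4.** *Take a family of pairs $(D,D')$ that agree outside $R$ and satisfy $|D\cap R|\le\kappa$. Let $O_j$ be the sum of $P_{D'}OP_D$ over its pairs with $|D'\setminus D|=j$, with any coefficients of modulus at most one. Then $\|O_j\|\le2\zeta^{j/2}$. If the family is $m$-restricted, then $\sum_j\|O_j\|=\tilde O(\sqrt{pm})$. The same holds for $O^\dagger$.*

*Proof.* Let $f$ be a vector-valued function of one cell with mean zero. Its contribution to $\mathbb E|f|$ when the cell is absent is at most its contribution when the cell is present. Hence $\mathbb E|f|\le2\sqrt p\,\|f\|$. By iteration, a function with mean zero in each of $i$ cells satisfies $\mathbb E|f|\le(4p)^{i/2}\|f\|$.

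For $f$ and $f'$ in the ranges of $P_D$ and $P_{D'}$, we have $|\langle f',Of\rangle|\le\mathbb E(|f||f'|)$. Given the cells of $D\cap D'$, the two factors are independent. The preceding bound and Cauchy–Schwarz give

$$\|P_{D'}OP_D\|\le(4p)^{|D\triangle D'|/2}.$$

Consider pairs that remove $i$ cells and add $j$. Each source $D$ has at most $\kappa^i|R|^j$ targets. Each target has at most $\binom{\kappa+j}j|R|^i\le(2\kappa)^j|R|^i$ sources. The Schur test gives $\zeta^{(i+j)/2}$, which we sum over $i$. In a restricted family $j\ge1$, and the factor $|R|^j$ improves to $m|R|^{j-1}$. Summing over $j$ gives $O(\sqrt{\zeta m/|R|})=\tilde O(\sqrt{pm})$. ∎

**Lemma A 5.** *For $t\le q$, the record of $\psi_t$ is spread. Its cycle rank is at most $\Phi_*$ except with negligible probability.*

*Proof.* Let $E_e$ average over cell $e$, and let $Z_e$ evaluate a function with $e$ made absent. Then $\Pr[S\subseteq D]=\|\prod_{e\in S}(1-E_e)\psi_t\|^2$ and $1-E_e=(1-E_e)(1-Z_e)$. The function $\prod_{e\in S}(1-Z_e)\psi_t$ has length at most $2^{|S|}$ and vanishes unless all cells of $S$ are present. So the record is spread.

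In particular, it has at most $\kappa$ cells in every region, except with negligible probability. Projecting onto this condition after each query changes the states negligibly. Call the projected states $\tilde\psi_t$. Their records have at most $\kappa t$ cells. Let $\tilde O_{\mathrm q}$ be the compression of the query operator to records with at most $\kappa$ cells per region and at most $\kappa q$ cells in total.

If a transition increases $\Phi$, some added cell lies on a cycle of $G(D')$. Its noncentral endpoint is then shared with another cell of $D'$. These transitions are $(h^2\beta\kappa q)$-restricted. The transitions that decrease $\Phi$ are their reverses, and $\Phi$ changes by at most $\kappa$.

Put $\Gamma=\sum_D\mathrm e^{\Phi(D)/\kappa}P_D$. Since $p\beta\le1/d$, Lemma A 4 gives

$$\|\Gamma\tilde O_{\mathrm q}\Gamma^{-1}-\tilde O_{\mathrm q}\|=\tilde O(\sqrt{q/d}).$$

Therefore $\|\Gamma\tilde\psi_t\|\le\exp\big(\tilde O(q^{3/2}d^{-1/2})\big)=\exp\big(\tilde O(d^{1-\delta-3\eta})\big)$. The part of $\tilde\psi_t$ with $\Phi>\Phi_*$ has norm at most $\mathrm e^{-\Phi_*/\kappa}\|\Gamma\tilde\psi_t\|$, which is negligible. ∎

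### A.4 Proof of Theorem 1

Fix $c$. Let $\xi_t$ be the state with the true labels, as a function of $(\omega,a)$, and let $\bar O$ be the corresponding query operator. Define

$$Jf_{D,T}=\varphi_D\,b^*_T .$$

Up to a fixed sign, $b^*_T$ is the character of $a$ indexed by $\sum_{e\in T}\partial e$. So $J$ is an isometry on the span of the terms with $D$ independent.

Let $\Pi$ project onto the records that are independent and tame. Let $\nu_t$ be the norm of the non-tame part of $\psi_t$.

**Lemma A 6.** $\ \|\bar OJ\Pi\psi_t-J\Pi O\psi_t\|\le\tilde O(\sqrt p)+\nu_t+\nu_{t+1}$.

*Proof.* All operators indexed by $R$ below are controlled by the query register. Let $J_R$ act as $J$ outside $R$, and substitute $b^*$ for $b$ inside $R$. Then $\bar OJ_R=J_RO$ exactly. Since $\omega_e/\sqrt p=\sqrt{1-p}\,\varphi_e+\sqrt p$,

$$
J_Rf_{D,T}=\sum_{U\subseteq T\cap R}p^{|U|/2}(1-p)^{|(T\cap R)\setminus U|/2}\,\varphi_{D\setminus U}\,b^*_T .\tag{1}
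$$

Let $\Pi_R\ge\Pi$ project onto the independent records with $|R\cap\operatorname{span}D|\le\kappa$. We prove three estimates.

**(a)** $\|(J_R-J)\Pi_R\|=\tilde O(\sqrt p)$.

The term $U=\emptyset$ in (1) differs from $J$ by at most $p\kappa$ in norm. For $|U|=i\ge1$, each source has at most $\kappa^i$ targets. Fix a target, consisting of a set $D_0$ and a character. A source is determined by $U$, because $D_0\cup U$ is independent.

Fix $i-1$ cells $U_0$ of $U$. Suppose $e$ and $e'$ both complete $U_0$ to a source. Equality of the characters gives $e'\in\operatorname{span}(D_0\cup U_0\cup\{e\})$, so there are at most $\kappa$ completions. The target thus has at most $\kappa|R|^{i-1}$ sources. The Schur test gives a total of

$$p\kappa+\sum_{i\ge1}\sqrt{p^i\kappa^{i+1}|R|^{i-1}}=\tilde O(\sqrt p).$$

**(b)** $\|J_R(1-\Pi_R)O\Pi\|=\tilde O(\sqrt p)$.

Split $(1-\Pi_R)O\Pi$ into parts $O_j$ by the number $j$ of added cells. A record produced by $O_j$ has at most $\kappa+j$ cells in $R$, and its space of dependencies has dimension at most $j$. On such records, the terms of (1) with $|U|=i$ have at most $\binom{\kappa+j}i$ targets per source and $2^j|R|^i$ sources per target. So $J_R$ has norm at most

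$$2^{j/2}\big(1+\sqrt{p|R|}\big)^{\kappa+j}\le2^{j+1}$$

there. By Lemma A 4, the parts with $j>j_0$ contribute at most $\sum_{j>j_0}2^{j+2}\zeta^{j/2}\le\sqrt p$.

For $j\le j_0$, tameness of the source gives $|R\cap\operatorname{span}D'|\le\kappa$. The target $D'$ must therefore be dependent. Some added cell $e$ then lies in $R\cap\operatorname{span}(D'\setminus\{e\})$, a set of at most $\kappa$ cells. These pairs are $\kappa$-restricted, and Lemma A 4 applies.

**(c)** $\|\Pi_RO\Pi\psi_t-\Pi O\psi_t\|\le\tilde O(\sqrt p)+\nu_t+\nu_{t+1}$.

The difference equals $(\Pi_R-\Pi)O\psi_t-\Pi_RO(1-\Pi)\psi_t$. The first term has non-tame records, so its norm is at most $\nu_{t+1}$. The non-tame part of $\psi_t$ contributes at most $\nu_t$ to the second.

The remaining transitions go from tame dependent records to records in the range of $\Pi_R$. Their reverses are $\kappa$-restricted, as in (b). Lemma A 4 for $O^\dagger$ bounds their norm by $\tilde O(\sqrt p)$.

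Using (a), (b), (a) and (c) in turn, we obtain

$$
\bar OJ\Pi\psi_t\approx\bar OJ_R\Pi\psi_t=J_RO\Pi\psi_t\approx J_R\Pi_RO\Pi\psi_t\approx J\Pi_RO\Pi\psi_t\approx J\Pi O\psi_t .
$$

The last step uses that $J$ is an isometry on the range of $\Pi_R$. ∎

**Quantum queries.** Initially $\xi_0=J\Pi\psi_0$, and input-independent gates commute with $J$ and $\Pi$. Hence

$$\|\xi_q-J\Pi\psi_q\|\le\tilde O(q\sqrt p)+2\sum_{t\le q}\nu_t .$$

Here $q\sqrt p\le d^{-\delta/6}$. The null computation does not involve $c$, so Lemma A 5 and Corollary A 1 make $\mathbb E_c\nu_t$ negligible. They also show that the final record is safe with probability $1-o(1)$. Let $\Pi'$ project onto the records that are tame and safe. We conclude that

$$\mathbb E_c\|\xi_q-J\Pi'\psi_q\|=o(1).$$

Let $Q_z$ be the output observable equal to the guessed label if the algorithm names $z$, and to zero otherwise. The probability of a correct guess minus that of a wrong one is the expectation in $\xi_q$ of the contraction $\sum_zb^*(x,y,z)Q_z$.

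Its expectation in $J\Pi'\psi_q$ is zero. Indeed, $\langle\varphi_Db^*_T,\;b^*(e)\varphi_{D'}b^*_{T'}\rangle\ne0$ forces $D=D'$ and $e\in\operatorname{span}D$, which safety excludes for target cells. This proves the quantum bound.

**Classical queries.** In the null model, let $D$ be the set of present cells seen. It is spread and probabilistically independent of $c$. Except with negligible probability, $|D|\le\kappa q$.

Expose unread cells one at a time, stopping if this size is exceeded. A cell can increase $\Phi$ only if its noncentral endpoint has already appeared in $D$. At most $h^2\beta\kappa q^2$ such cells are exposed, each present with probability $p$ given the past. So $\Phi$ is dominated by a binomial variable with mean $\tilde O(q^2/d)=\tilde O(d^{1-\delta-4\eta})$. By Chernoff's inequality and Corollary A 1, $D$ is safe with probability $1-o(1)$.

For fixed $c$, the true labels on an independent set are independent uniform signs. A transcript with safe $D$ therefore has the same probability in both models. Given such a transcript, each true label in the target fiber is uniform. ∎

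### A.5 Estimating Path Averages

From now on, $\eta>0$ is a new small constant. All norms, inner products and products of kernels use uniform probability measures. For example, $(KK')(u,u')=\mathbb E_wK(u,w)K'(w,u')$. Put $\ell_0=2\lceil2/\eta\rceil$.

A *layer* is a random multiset of labelled steps $u\to u'$ on $[d]$ that is a union of independent clusters, each with at most $\Lambda^2$ steps. Suppose we have:

* a constant number $\ell\ge\ell_0$ of independent layers, and an integer $\Delta=\Theta(d^\eta)$;
* fixed lists $(x_i)$ and $(z_i)$ of length $n\le d^{1-\Omega(1)}$, with no index repeated more than $\Lambda$ times;
* at most $2^n$ label sets $g$, including the set of all labels.

Assume that the expected number of steps $u\to u'$ in layer $j$ with label in $g$ is $(\Delta/d)K_{j,g}(u,u')$, where $0\le K_{j,g}\le1$ entrywise. A *test* is a triple $(I,g,I')$ with $I,I'\subseteq[n]$. Its *path average* is

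$$F(I,g,I')=n^{-2}\sum_{i\in I,\;i'\in I'}(K_{1,g}\cdots K_{\ell,g})(x_i,z_{i'}).$$

**Lemma A 7.** *Suppose the steps entering or leaving a given index in a given layer can be listed with $\tau$ queries. Then all path averages can be estimated simultaneously to within $o(1)$, except with negligible probability, using $\tilde O(\tau n^{2/3}d^{1/3})$ quantum or $\tilde O(\tau\sqrt{nd})$ classical queries.*

*Proof.* Each probabilistic estimate below fails with negligible probability. By Chernoff's inequality, all in-degrees and out-degrees are at most $2\Delta$.

*Counting walks.* For a test, let $w_j(u)$ be $d/(n\Delta^j)$ times the number of walks that start at a position in $I$, cross layers $1,\dots,j$ with labels in $g$, and end at $u$. Given the earlier layers, $w_j$ has mean $K_{j,g}^{\mathsf T}w_{j-1}$.

Every $w_j$ is dominated by the function $\bar w_j$ of the test that allows everything. We have $\|\bar w_j\|_1\le2^j$ and $\|\bar w_0\|_\infty\le\Lambda d/n$. A cluster contributes at most $\Lambda^2\|\bar w_{j-1}\|_\infty/\Delta$ to a value of $\bar w_j$. Chernoff's inequality gives

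$$\|\bar w_j\|_\infty\le2^j+\Lambda^3\|\bar w_{j-1}\|_\infty/\Delta .$$

So $\|\bar w_j\|_\infty=O(\Lambda d/n)$ for all $j$, and $\|\bar w_j\|_\infty=O(1)$ for $j\ge2/\eta$.

Put $s=\lfloor\ell/2\rfloor$. Define $w'$ in the same way from $I'$, crossing layers $\ell,\dots,s+1$ backwards. It is also bounded by $O(1)$.

Let $f$ be bounded by $O(1)$ and independent of layer $j$. Given the other layers, $\langle w_j,f\rangle$ is a sum of independent terms of size $O(\Lambda^3/(n\Delta))$, whose absolute values have total mean $O(1)$. By Bernstein's inequality, it differs from $\langle w_{j-1},K_{j,g}f\rangle$ by more than $1/\Lambda$ with probability $\exp(-\Omega(n\Delta/\Lambda^5))$. This permits a union bound over the at most $8^n$ tests. Apply it to the forward layers and then to the backward layers. We obtain

$$\langle w_s,w'\rangle=F(I,g,I')+o(1)\quad\text{for all tests}.\tag{2}$$

*Sampling walks.* To draw a walk, choose a uniform list position and, in each layer, a uniform step number in $[2\Delta]$. The draw fails if a chosen step does not exist. A forward draw passes a test and ends at $u$ with probability $w_s(u)/(2^sd)$.

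Store $t$ forward draws, where $nd^{\Omega(1)}\le t\le d$. At most $\Lambda$ of them share an endpoint. By Hoeffding's inequality and (2), for all tests,

$$\frac1t\sum_{\text{stored walks passing the test}}w'(\text{endpoint})=2^{-s}F+o(1).$$

A *trial* draws a backward walk and a uniform $i\in[\Lambda]$. It succeeds if there is an $i$-th stored walk with the same endpoint, and returns the joined walk. It returns a walk passing a given test with probability $\rho\,(F+o(1))$, where $\rho=t/(2^\ell\Lambda d)$.

With probability $1/2$, replace the trial by a dummy that succeeds with probability $\rho$. The success probability is now $\Theta(\rho)$, and a success is a dummy with probability at least $1/3$. Draw $n\Lambda^2$ independent successes. By Hoeffding's inequality, the number passing a test divided by the number of dummies is $F+o(1)$, for all tests.

The quantum cost is $\tilde O(\tau(t+n\sqrt{d/t}))$, and we take $t=\lceil n^{2/3}d^{1/3}\rceil$. The classical cost is $\tilde O(\tau(t+nd/t))$, and we take $t=\lceil\sqrt{nd}\rceil$. ∎

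**Independent samples.** For constant $m$, the observations can be split into $m$ independent samples of rate $p'=2^{-m}p$. For each triple, independently draw a set $S\subseteq[m]$ in advance, giving each nonempty $S$ probability $p'^{|S|}(1-p')^{m-|S|}/p$. If the triple is observed, it joins the samples in $S$. This uses no queries.

### A.6 Proof of Theorem 2

Take $\eta<\min(\delta,\gamma/2)$ and $\ell=\ell_0+1=2L+1$. Split the observations into $\ell$ samples. Choose $X,Y,Z$ as in Algorithm 1, with $\Delta=p'|Y|d=\Theta(d^\eta)$. The lists have independent uniform entries, so their multiplicities are at most $\Lambda$ except with negligible probability. Given the box $X\times Y\times Z$, the position of the requested entry in it is uniform. Only the final step uses that position.

Layer $j$ consists of the facts of sample $j$ with predicate in $Y$, each labelled by its predicate and forming its own cluster. Odd layers go from subjects to objects, and even layers go back. We may take $\tau=\tilde O(d^\eta)$. For $g\subseteq Y$, put

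$$M(x,z)=\mathbb E_{y\in Y}\,\mathbf 1_g(y)\,\mathcal A_{xyz}.$$

The kernels alternate between $M$ and $M^{\mathsf T}$. Lemma A 7 estimates all path averages within the claimed query bounds.

*Restricting paths to the box.* Subscripts denote restrictions to the lists, and a dot denotes all of $[d]$. For all $g$, with error $o(1)$ in Hilbert–Schmidt norm,

$$
M_{XZ}M_{XZ}^{\mathsf T}\approx M_{X\cdot}M_{X\cdot}^{\mathsf T},\qquad
M_{X\cdot}^{\mathsf T}M_{X\cdot}\approx M^{\mathsf T}M,\qquad
M_{X\cdot}^{\mathsf T}M_{XZ}\approx M^{\mathsf T}M_{\cdot Z}.
$$

Indeed, given the list not being averaged over, each left side is an average of $n$ independent kernels of norm at most one, with the right side as mean. By McDiarmid's inequality, the error exceeds $n^{-1/2}+\Lambda^{-1/2}$ with probability at most $\mathrm e^{-|Y|\Lambda/2}$. This permits a union bound over $g$. It follows that

$$(M_{XZ}M_{XZ}^{\mathsf T})^LM_{XZ}\approx M_{X\cdot}(M^{\mathsf T}M)^{L-1}M^{\mathsf T}M_{\cdot Z}.$$

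The right side is the kernel whose averages we estimated. The left side depends only on the restriction of $\mathcal A$ to the box.

In step 5, choose a binary tensor $\mathcal B$ on the box whose corresponding left side minimizes the largest discrepancy from the estimates. The restriction of $\mathcal A$ is a candidate, so this discrepancy is $o(1)$.

*Recovering the tensor.* The cut norm $\|E\|_\square$ of an array is the largest absolute inner product with a product of indicator functions. For an array with two or three indices and entries in $[-1,1]$, the spectral norm satisfies

$$\|E\|_{\rm op}\le8N^3\|E\|_\square+3/N\qquad(N\ge1).\tag{3}$$

To see this, split each unit test function into its values of modulus at most $N$ and a remainder, whose $L^1$ norm is at most $1/N$.

Let $S$ be the symmetric contraction $\left(\begin{smallmatrix}0&M_{XZ}\\M_{XZ}^{\mathsf T}&0\end{smallmatrix}\right)$, and define $S'$ likewise from $\mathcal B$. By (3), $\|S^\ell-S'^\ell\|_{\rm op}=o(1)$, uniformly in $g$. Since $\ell$ is odd, for every $\alpha>0$ Weierstrass's theorem gives a polynomial $f$ with $|f(s^\ell)-s|\le\alpha$ on $[-1,1]$. Hence

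$$\|S-S'\|_{\rm op}\le2\alpha+\|f(S^\ell)-f(S'^\ell)\|_{\rm op}\le2\alpha+o(1).$$

This holds for every $\alpha$ and $g$. So on the box $\|\mathcal A-\mathcal B\|_\square=o(1)$, and (3) gives $\|\mathcal A-\mathcal B\|_{\rm op}=o(1)$.

*Rounding.* Let $\mathcal C$ and $\mathcal C'$ be best approximations on the box of $\mathcal B$ and $\mathcal A$, respectively, of multilinear rank at most $r$. Each has norm at most one and is a combination of at most $r^3$ orthonormal rank-one tensors. Optimality of $\mathcal C$ gives

$$
\|\mathcal A-\mathcal C\|_2^2-\|\mathcal A-\mathcal C'\|_2^2\le2\langle\mathcal A-\mathcal B,\mathcal C'-\mathcal C\rangle\le4r^{3/2}\|\mathcal A-\mathcal B\|_{\rm op}=o(1).
$$

Restricting a global approximation to the random box shows that $\mathbb E\|\mathcal A-\mathcal C'\|_2^2\le\varepsilon_r(\mathcal A)$. Rounding $\mathcal C$ is wrong on at most a fraction $4\|\mathcal A-\mathcal C\|_2^2$ of the box. ∎

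### A.7 Proof of Theorem 3

Take $\eta<\min(2\delta-1,\gamma)$. Let $Y$ be the dyadic interval of length $\Theta(d^{2-2\delta+\eta})$ containing the requested predicate, and restrict $\mathcal A$ to $[d]\times Y\times[d]$. Let

$$G(x,x')=\mathbb E_{y\in Y,\,z}\,\mathcal A_{xyz}\mathcal A_{x'yz},$$

and let $G'$ be the corresponding kernel on objects. Both have spectrum in $[0,1]$.

*The predictor.* Put $f(s)=1-(1-s^{\ell_0})^N$. Choose the constant $N$ so that $s(1-f(s))^2\le\gamma/(32r)$ on $[0,1]$. Define

$$\mathcal C_{xyz}=\mathbb E_{x',z'}\,f(G)(x,x')\,f(G')(z,z')\,\mathcal A_{x'yz'}.\tag{4}$$

Let $\varepsilon_Y$ be the least mean squared error of an approximation of the restricted tensor of multilinear rank at most $r$. Then $\mathbb E_Y\varepsilon_Y\le\varepsilon_r(\mathcal A)$. The eigenvalues $\lambda_i$ of $G$ after the largest $r$ sum to at most $\varepsilon_Y$, so

$$\|(1-f(G))\mathcal A\|_2^2=\sum_i\lambda_i(1-f(\lambda_i))^2\le\varepsilon_Y+\gamma/32 .$$

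The same holds for $G'$, and $f(G)$ is a contraction. Thus $\|\mathcal A-\mathcal C\|_2^2\le4\varepsilon_Y+\gamma/8$. Rounding an estimate of (4) with additive error $o(1)$ therefore has error probability at most $16\varepsilon_r(\mathcal A)+\gamma/2+o(1)$.

*Estimating kernel entries.* Split the observations into $2\ell_0N$ samples, and form one layer from each consecutive pair. For each column $(y,z)\in Y\times[d]$, include a step $x\to x'$ if $(x,y,z)$ is in the first sample and $(x',y,z)$ is in the second. Discard the column if either sample has more than $\Lambda$ facts in it.

The columns are independent clusters. Since $pd\le1$, discarding has negligible probability, even given two specified facts. The layers therefore have $\Delta=p'^2|Y|d^2=\Theta(d^\eta)$, and their kernels equal $G$ up to a negligible relative error.

To list the steps at $x$, split $Y$ into dyadic intervals of length $1/(pd)$. There are $O(d^{1-\delta+\eta})$ intervals, each with at most $\Lambda$ observed facts of $x$. Using the second tree to read columns, we find the steps contributed by one interval with $\tilde O(1)$ queries. At most $2\Delta$ intervals contribute, so quantum search gives $\tau=\tilde O(d^{(1-\delta)/2+\eta})$. The sorted list is computed with negligible error and can be used coherently.

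Every monomial of $f$ has degree at least $\ell_0$. Apply Lemma A 7 with $n=1$ and a single label to each monomial. This estimates an entry of $f(G)$ to within $o(1)$ using

$$\tilde O(\tau d^{1/3})=\tilde O(d^{5/6-\delta/2+\eta})$$

queries. The same applies to $f(G')$. Failure probabilities are negligible, so a union bound permits entries chosen after reading the data.

*Estimating the prediction.* Draw $m=\lceil\Lambda/(pd)\rceil$ distinct uniform subjects $x'$, and list their observed facts $(x',y,z')$. Sum $f(G)(x,x')f(G')(z,z')$ over these facts and divide by $mpd$. The result has mean $\mathcal C_{xyz}$. The kernel entries are bounded by $2^N$, so its variance is $O(1/m+1/(mpd))=o(1)$.

Except with negligible probability, the sum has $O(\Lambda)$ terms. Replacing the kernel entries by their estimates then changes the result by $o(1)$. Listing the facts costs $\tilde O(d^{1-\delta})$ queries, which is within the claimed bound. ∎

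## References

[1] Y. Ma and V. Tresp. Quantum machine learning algorithm for knowledge graphs. arXiv:2001.01077.

[2] I. Kerenidis and A. Prakash. Quantum recommendation systems. arXiv:1603.08675.

[3] E. Tang. A quantum-inspired classical algorithm for recommendation systems. arXiv:1807.04271.

[4] N. S. Mande and C. Shao. Lower bounds for quantum-inspired classical algorithms via communication complexity. arXiv:2402.15686.

[5] S. Chakrabarti, D. Herman, J. L. Kim and G. Ozgul. The quartic gap between quantum and dequantized algorithms for linear algebra is tight. arXiv:2610.42069.

[6] N. Ghadermarzy, Y. Plan and Ö. Yilmaz. Learning tensors from partial binary measurements. arXiv:1804.00108.

[7] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.

[8] D. Shah and C. L. Yu. Robust max entrywise error bounds for tensor estimation from sparse observations via similarity based collaborative filtering. arXiv:1908.01241.

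[9] A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

[10] A. Bogdanov, K. Obata and L. Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. FOCS 2002.

[11] S. Apers, F. Magniez, S. Sen and D. Szabó. Quantum property testing in sparse directed graphs. arXiv:2410.05001.

[12] V. Guruswami, P. K. Kothari and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC 2022.

[13] C. Kayal, S. Sen and D. Szabó. Near-optimal quantum query lower bounds on bipartiteness and expansion testing in the bounded-degree graph model. arXiv:2610.01752.

[14] M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. CRYPTO 2019.

[15] Y. Hamoudi and F. Magniez. Quantum time–space tradeoff for finding multiple collision pairs. *ACM Trans. Comput. Theory*, 2023.

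[16] A. Belovs. Tight quantum lower bound for k-distinctness. arXiv:2604.05133.

[17] A. Cornelissen, A. S. Gilani and X. Zhou. A quantum lower bound for triangle finding. arXiv:2611.06751.

[18] O. Goldreich and D. Ron. A sublinear bipartiteness tester for bounded degree graphs. *Combinatorica*, 1999.

[19] A. Ambainis, A. M. Childs and Y.-K. Liu. Quantum property testing for bounded-degree graphs. RANDOM 2011.

[20] G. Brassard, P. Høyer and A. Tapp. Quantum cryptanalysis of hash and claw-free functions. LATIN 1998.

[21] G. Brassard, P. Høyer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.

[22] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[23] T. J. Yoder, G. H. Low and I. L. Chuang. Fixed-point quantum search with an optimal number of queries. *Phys. Rev. Lett.* 113, 2014.
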